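\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\W}{\mathcal W}
\newcommand{\U}{\mathcal U}
\newcommand{\X}{\mathcal X}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\renewcommand{\Re}{\operatorname{Re}}

\title{Supervised Contamination Detection with a Variable Background:\\ the Effective Depth of a Reference Panel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Supervised contamination detection asks whether a sample of $n$ cells contains a rare population, given labeled normal and rare cells. We study this problem when each individual has their own distribution of normal cells, drawn from an unknown population, and the reference panel consists of $M$ healthy donors with $m$ cells each. For a class of at most $e^V$ scores, we show that the panel has \emph{effective depth}
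\[
n_*=m\,\min\{m,\ \log(1+M/V)\}.
\]
We construct a test whose level holds for every population once $M$ exceeds a constant. Suppose that the backgrounds are mixtures of $k\le\infty$ unknown cell types, that $M\gtrsim\min(k,V)$, and that enough rare cells are labeled. The test then attains, up to a constant, the detection rate of an oracle that knows all distributions, uses the best score in the class, and observes $\min(n,n_*)$ cells. This covers both parametric and faster rates. In the worst case, neither the depth nor the condition on $M$ can be improved; for $M\lesssim V$, the first of these claims is proved when $n\le Mm$. Thus about $k$ donors suffice if they are measured deeply enough. With shallow donors, matching the oracle can require exponentially many donors in $n/m$, and can be impossible when $m\ll\sqrt n$.
\end{abstract}

\section{Introduction}

\subsection{Motivation}

A clinical use of flow cytometry is to decide whether a patient carries a rare population of cells. Gaucher, Blanchard and Chazal \cite{GBC} formalize this as a test of $f^0$ against $(1-\theta)f^0+\theta f^1$, where $f^0$ and $f^1$ are known only through labeled samples. An oracle that knows both densities detects proportions of order $n^{-1/2}$, and down to $n^{-1}$ when $f^1$ charges a region that $f^0$ avoids. They ask whether a trained test can attain these rates, and they analyze a histogram test built on a given sequence of partitions.

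\paragraph{Variation between patients} Their guarantees require the normal cells of the patient to have the same distribution as the training cells. Their experiments show the limits of this assumption. The proportions of the cell types vary widely among their 62 samples, and they recalibrate their test across samples. In one simulation, a change in these proportions raises the type I error to one \cite[Appendix B.1]{GBC}.

Once the background varies, the reference data have two sizes: the number of donors, and the number of cells per donor, which we call the depth. A laboratory needs to know how many donors to recruit, and how deeply to measure them, in order to attain the oracle rate. This is the question we address.

\subsection{Related works}

Testing with hypotheses known only through samples is called likelihood-free testing \cite{GP,KPS}, and its version for mixtures is studied in \cite{GJPS}. Signal detection with an unknown background is considered in \cite{BA}. In these works the reference distribution is unknown but fixed.

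Treating patients as random distributions was proposed for flow cytometry by Blanchard, Lee and Scott \cite{BLS}. Dwork, Hu and Shao \cite{DHS} characterize the number of training domains needed for classification, assuming that every classifier can be evaluated accurately on every training domain. Hierarchical conformal methods \cite{DWR} give valid predictions for a new group. Our difficulty is that the test concerns a sum over $n$ cells, whose law cannot be evaluated on any single donor when $m<n$.

The closest results concern a single binary marker. The law of its frequency among $M$ individuals can be estimated with minimax Wasserstein error of order $\max\{1/m,1/\sqrt{m\log M}\}$, for $m$ up to a power of $M$ \cite{TKV,VKVK}. This is $n_*^{-1/2}$ with $V=1$, so the form of $n_*$ is known in that setting. A logarithmic range of extrapolation also appears for unseen species \cite{OSW}. We treat real-valued scores on an arbitrary space, selected from the data, and we compare with the oracle on each instance, including at rates faster than $n^{-1/2}$.

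Several ideas are borrowed. Our extrapolation lemma is a constructive, function-valued version of the complex-analytic argument for population recovery in \cite{MS,PSW}. The use of moment matching in the lower bound follows \cite{TKV,VKVK}. The part of Lemma~\ref{lem:oracle} on convex sets is a variant of the tests of Le Cam and Birg\'e \cite{Birge}.

\subsection{Preliminary considerations}

\paragraph{The detection problem} Cells take values in a measurable space $\X$. A \emph{population} is a probability distribution $\Pi$ over distributions on $\X$, and the rare cells have distribution $Q$. Both are unknown. Let $P_1,\dots,P_M,P$ be independent draws from $\Pi$. Given these, we observe independently:
\begin{itemize}
\item a reference panel, with $m$ i.i.d.\ cells from each donor $P_i$;
\item $n^1$ labeled i.i.d.\ cells from $Q$;
\item a test sample $X_1,\dots,X_n$, i.i.d.\ from $P_\theta=(1-\theta)P+\theta Q$.
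\end{itemize}
We test $H_0:\theta=0$ against $H_1:\theta>0$. Error probabilities include the draw of $P_1,\dots,P_M,P$. The model of \cite{GBC} is the case where $\Pi$ is a point mass.

We say that $\Pi$ has \emph{rank at most $k$} if almost every $P$ is a linear combination of $k$ fixed distributions. This holds when individuals differ only in the proportions of $k$ cell types. The types need not be labeled or identifiable. Every population has rank at most $k=\infty$.

Throughout, $\alpha\in(0,1/10]$ is fixed, $\delta=\alpha/50$, and $c,C$ are positive constants that depend only on $\alpha$. We write $Pw=\int w\,dP$ and $\overline w=n^{-1}\sum_i w(X_i)$.

\paragraph{Detection rates when the distributions are known} A \emph{score} is a measurable function $w:\X\to[-1,1]$. Negative values matter, because they allow one region to serve as a control for another. For $\ell>0$, let
\[
\U_\ell(w)=\{P:\ \ell\,|Pw|>1\ \text{ or }\ \ell\,Pw^2>1\}.
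\]
Outside this set, the sum of $w$ over $\ell$ normal cells is of order at most one. The set increases with $\ell$.

\begin{definition}
A score $w$ is \emph{admissible at depth $\ell$} if $\Pi(\U_\ell(w))\le\alpha/2$ and $0<2Qw^2\le Qw$. The \emph{oracle rate} of a class $\W$ of scores is
\[
\theta_\W(\ell)=\inf\Big\{\frac1{\ell\,Qw}:\ w\in\W\text{ admissible at depth }\ell\Big\}.
\]
\end{definition}

Nothing is required of a fraction $\alpha/2$ of the population. The two regimes of \cite{GBC} are special cases. If $f^1/f^0$ is bounded and $\sigma^2=\chi^2(f^1\|f^0)>0$, the score $(f^1/f^0-1)/\sqrt{n\sigma^2}$ is admissible for large $n$ and gives the rate $1/\sqrt{n\sigma^2}$. If $P(R)\le1/n$, the score $\ind_R/2$ gives the rate $2/(nQ(R))$. The next lemma shows that admissible scores describe, up to constants, the performance of two natural oracles.

\begin{lemma}\label{lem:oracle}
If $w$ is admissible at depth $n$, the test rejecting when $\overline w>2/(\delta n)$ has both errors at most $\alpha$ for $\theta\ge6/(\delta nQw)$. Conversely, let $\theta_0\in(0,1/2]$ and assume one of the following.
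\begin{itemize}
\item[(O1)] For some bounded function $\phi$, the test rejecting when $\sum_i\phi(X_i)>0$ has both errors at most $10^{-6}\alpha/4$ at $\theta_0$.
\item[(O2)] There are a finite partition of $\X$, a convex set $\mathcal C$ with $\Pi(\mathcal C)\ge1-\alpha/2$, and a test based on the bins of $X_1,\dots,X_n$ whose two errors at $\theta_0$ are at most $1/4$, conditionally on each $P\in\mathcal C$.
\end{itemize}
Then there is a score $w$, admissible at depth $n$ and with values in $(10^4n)^{-1}\mathbb Z$, such that $1/(nQw)\le2\cdot10^4\,\theta_0$. It is a function of $\phi$ under (O1), and it is constant on the bins under (O2).
\end{lemma}

Condition (O1) covers counting the cells in a gate and summing bounded log-likelihood ratios, with any threshold, since the threshold can be absorbed in $\phi$. Condition (O2) covers arbitrary tests on the bins that know the cell types and must work for all their proportions.

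\subsection{Outline and contribution}

Fix a class $\W$ of at most $e^V$ scores, with $V\ge1$, and set
\[
n_*=m\min\{m,\log(1+M/V)\},\qquad \bar n=\min(n,n_*).
\]
In Section~\ref{sec:test} we construct a test whose level needs no assumption on $\Pi$, provided $M\ge C$. If $M\ge C\min(k,V)$ and enough rare cells are labeled, it detects every $\theta\ge C\theta_\W(\bar n)$ (Theorem~\ref{thm:upper}). Applied to gating trees, it competes with the best tree (Corollary~\ref{cor:trees}).

In Section~\ref{sec:lower} we show that $n_*$ and $\min(k,V)$ are optimal up to constants in the worst case, assuming $n\le Mm$ for the first claim when $M$ is of order at most $V$ (Theorem~\ref{thm:lower}). Proofs are in the Appendix.

\section{A non-asymptotic test for a variable background}\label{sec:test}

\subsection{Estimation of the instability of a score}

We need to estimate the fraction of the population that lies in $\U_\ell(w)$, possibly with $\ell$ larger than $m$. We replace the indicator of this set by the \emph{instability}
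\begin{equation}\label{eq:G}
G_\ell(P,w)=1-\int_{-1}^1(1-|t|)\exp\big(\ell\,P(itw-w^2)\big)\,dt
=1-\Big(\frac{\sin(\mu/2)}{\mu/2}\Big)^2e^{-v},
\end{equation}
where $\mu=\ell Pw$ and $v=\ell Pw^2$. It lies in $[0,1]$, it is at most $\mu^2/12+v$, and it is at least $1-\min(4/\mu^2,e^{-v})$. Hence
\begin{equation}\label{eq:sandwich}
\ind\{P\in\U_{\delta\ell}(w)\}-\delta\ \le\ G_\ell(P,w)\ \le\ \ind\{P\in\U_{\ell/\delta}(w)\}+2\delta .
\end{equation}

\paragraph{Extrapolation in depth} The following lemma estimates quantities such as \eqref{eq:G} from $b$ cells, at a depth of order $rb$, with a statistic whose size is exponential in $r$.

\begin{lemma}\label{lem:extra}
Let $b\ge1$ be an integer, $1\le r\le b$, and $0<\ell\le\delta^3rb/3$. For every measurable $h:\X\to\mathbb C$ with $|1+h|\le1$, the function $T_h:\X^b\to\mathbb C$ defined in \eqref{eq:T} satisfies $|T_h|\le\delta^{-2r}$ and
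\[
\big|P^{\otimes b}T_h-\exp(\ell\,Ph)\big|\le2\delta\qquad\text{for every distribution }P.
\]
\end{lemma}

The bias is small for \emph{every} $P$. Atypical donors therefore contribute a bounded amount to the mean, even though the statistic takes large values.

\paragraph{Panel estimators} Take two disjoint groups of $M'=\lfloor M/2\rfloor$ donors, and let $\Pi_1,\Pi_2$ be the empirical distributions of the unobserved $P_i$ in these groups. Set
\[
u=V+\log\frac2\delta,\qquad B=\Big\lceil\frac{2u}{\delta^6M'}\Big\rceil,\qquad b=\Big\lfloor\frac mB\Big\rfloor,\qquad N=M'B .
\]
If $b=0$, our test never rejects. Otherwise, set
\[
r=\min\Big\{b,\ \frac{\log(\delta^2N/(2u))}{4\log(1/\delta)}\Big\}\ge1,\qquad \ell_0=\min\{\delta\bar n,\ \delta^3rb/3\}.
\]
From each donor, form $B$ disjoint blocks of $b$ cells. For $|t|\le1$, the function $h=itw-w^2$ satisfies $|1+h|^2=1-w^2(2-w^2-t^2)\le1$. For $\ell\le\ell_0$ and $j\in\{1,2\}$, we can thus define $\widehat G^{\,j}_\ell(w)$ as the average, over the $N$ blocks of group $j$, of
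\[
1-\Re\int_{-1}^1(1-|t|)\,T_{itw-w^2}\,dt .
\]

\begin{lemma}\label{lem:panel}
Let $M\ge2$. If $b=0$, then $n_*\le C$. If $b\ge1$, then $\ell_0\ge c\bar n$, and for each $\ell\le\ell_0$ and $j\in\{1,2\}$, with probability at least $1-\delta$,
\[
\max_{w\in\W}\big|\widehat G^{\,j}_\ell(w)-\Pi_jG_\ell(\cdot,w)\big|\le3\delta .
\]
\end{lemma}

\subsection{Extrapolated Score Test}

For $w\in\W$, let $\widehat q(w)$ and $\widehat s^2(w)$ be the mean and the unbiased sample variance of $w-w^2$ over the $n^1\ge2$ labeled cells. Define the lower confidence bound
\[
\underline q(w)=\widehat q(w)-\sqrt{\frac{2u\,\widehat s^2(w)}{n^1}}-\frac{10u\|w\|_\infty}{n^1-1}.
\]

\begin{definition}[Extrapolated Score Test]
Among the scores $w\in\W$ with $\widehat G^{\,1}_{\ell_0}(w)\le\alpha/2+6\delta$, let $\widehat w$ maximize $\underline q$. If there is no such score, accept $H_0$. Otherwise, reject $H_0$ if both
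\begin{equation}\label{eq:check}
\widehat G^{\,2}_{\delta^2\ell_0}(\widehat w)\le\alpha/2+17\delta
\end{equation}
and $n^{-1}\sum_i\widehat w(X_i)>2/(\delta^3\ell_0)$.
\end{definition}

The first group of donors screens the scores, and the second checks the selected one. The test uses neither $k$ nor $\theta$.

\begin{theorem}\label{thm:upper}
There is a constant $C_1\ge2$, depending only on $\alpha$, such that the following holds for all $M\ge C_1$, $m,n\ge1$ and $n^1\ge2$.
\begin{itemize}
\item[(i)] For every $\Pi$ and $Q$, the Extrapolated Score Test has type I error at most $\alpha$.
\item[(ii)] Assume that $\Pi$ has rank at most $k\le\infty$ and that $M\ge C_1\min(k,V)$. Let $w\in\W$ be admissible at depth $\bar n$, and assume that
\begin{equation}\label{eq:labels}
n^1\ge C_1V\Big(\frac{Qw^2}{(Qw)^2}+\frac{\|w\|_\infty}{Qw}\Big).
\end{equation}
Then the test has power at least $1-\alpha$ against every $\theta\in(0,1]$ with $\theta\ge C_1/(\bar n\,Qw)$.
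\end{itemize}
\end{theorem}

\subsection{Detection rate}

Condition \eqref{eq:labels} holds whenever $n^1\ge2C_1V/Qw$. Choosing the best $w$ in (ii) gives the rate $C_1\theta_\W(\bar n)$. Since admissibility at depth $n$ implies admissibility at depth $\bar n$,
\[
\theta_\W(\bar n)\le\max(1,n/n_*)\,\theta_\W(n).
\]
Under the assumptions of (ii), the oracle rate $\theta_\W(n)$ is therefore attained when $n\lesssim n_*$.

\paragraph{Deep donors} If $m\ge n$, it suffices that $M\ge C_1\min(k,V)$ and $Mm\ge Vn$. The complexity $V$ of the class is paid for in cells, which may come from as few as about $k$ donors. No lower bound on the proportions of the cell types, or on their separation, is needed.

\paragraph{Shallow donors} If $m<n$, the inequality $n\le n_*$ means that $m\ge\sqrt n$ and $M\ge V(e^{n/m}-1)$. Pooling the donors would suggest that $Mm$ reference cells are available. Beyond $M=V$, however, the effective depth grows only with the logarithm of $M$.

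\subsection{Choice of the partition}

Suppose that $d$ markers are recorded on $L$ levels each, so that $\X=\{1,\dots,L\}^d$. Let $\W_K$ be the class of scores that take values in $(10^4n)^{-1}\mathbb Z$ and are constant on the leaves of some axis-parallel binary tree with at most $K$ leaves. We may take $V=K\log(2\cdot10^5\,dLn)$.

\begin{corollary}\label{cor:trees}
Assume that, for some $\theta_0\le1/2$ and some tree with at most $K$ leaves, either (O1) holds with $\phi$ constant on the leaves, or (O2) holds with the leaves as bins. Assume that $\Pi$ has rank at most $k$, that $M\ge C\min(k,V)$, and that $n^1\ge CVn\theta_0$. Then the test with class $\W_K$ has level $\alpha$, and it has power at least $1-\alpha$ against every $\theta\in(0,1]$ with
\[
\theta\ge C\max(1,n/n_*)\,\theta_0 .
\]
\end{corollary}

The tree in the assumption may be chosen with full knowledge of $\Pi$ and $Q$. The guarantee thus includes the search for the partition, which is done by a greedy heuristic in \cite{GBC}.

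\section{Optimality of the effective depth}\label{sec:lower}

Consider a distribution $Q$ and a family of populations $(\Pi_a)$. We call $\theta$ \emph{undetectable} if every test, even one that knows $Q$ and the family, has for some $a$ a sum of type I error and type II error at $\theta$ larger than $1/2$.

\begin{theorem}\label{thm:lower}
Let $V\ge8$. In each case below, there are a finite space $\X$, a class $\W$ of at most $e^V$ scores, a distribution $Q$ and a family of populations with the stated properties. The bounds on $\theta_\W$ hold for every population in the family.
\begin{itemize}
\item[(a)] If $M\ge C_1V$ and $n\ge n_*$, then $|\X|\le V$, we have $\theta_\W(\ell)\le2/\sqrt{\ell n_*}$ for $\ell\in\{n_*,n\}$, and $c/n_*$ is undetectable.
\item[(b)] If $M<C_1V$ and $1\le n_*\le n\le Mm$, then the populations have rank at most $2$, we have $\theta_\W(\ell)\le4/\ell$ for all $\ell$, and $c/n_*$ is undetectable. The same holds with $|\X|\le2V+1$ if $c/n_*$ is replaced by $c/\sqrt{nn_*}$.
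\item[(c)] If $10M\le\min(k,V/4)$, then for all $m$ and $n$ the populations have rank at most $k$, we have $\theta_\W(n)\le2/\sqrt n$, and $1/20$ is undetectable.
\end{itemize}
\end{theorem}

The populations in (a) and (b) satisfy the rank condition of Theorem~\ref{thm:upper} as soon as $M\ge2C_1$. In both cases, the rate $\theta_\W(n_*)$ cannot be improved by more than a constant. In (a), this remains true however large the test sample is.

Moreover, in the ranges of (a) and (b), every test loses a factor at least $c\sqrt{n/n_*}$ with respect to $\theta_\W(n)$, already on a fixed partition with at most $2V+1$ bins. So $n\lesssim n_*$ is necessary for matching the oracle. This applies to trees with $K\ge17$ leaves with $V$ of order $K$, which differs from Corollary~\ref{cor:trees} only by the logarithmic factor in $V$.

Part (c) shows that with too few donors, no depth is enough: the oracle rate tends to zero while a contamination of five percent goes undetected.

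\section{Conclusions}

When the background varies between individuals, a reference panel supports oracle-rate detection up to the depth $m\min\{m,\log(1+M/V)\}$, given about $\min(k,V)$ donors and enough labeled rare cells. Both quantities are optimal in the worst case, in the ranges of Theorem~\ref{thm:lower}.

These results are theoretical. The constants are large, the test searches $\W$ exhaustively, and we report no experiments. We assume that $Q$ is the same for all patients, and we do not prove that \eqref{eq:labels} is necessary. We compare with the oracles of Lemma~\ref{lem:oracle}, and not with arbitrary tests that exploit the fine structure of $\Pi$. Finally, the proof of (a) uses a small fraction of atypical healthy donors, and a better dependence on $M$ may be possible if such donors are excluded by assumption.

\appendix
\section{Proofs}

\subsection{Proof of Theorem \ref{thm:upper}}

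We first prove Lemmas~\ref{lem:extra} and \ref{lem:panel} and a bound for a fixed score. We then treat the two types of error.

\subsubsection{Proof of Lemma \ref{lem:extra}}

For a complex number $z\ne0$, we have $|1+z|\le1$ if and only if $\Re(-1/z)\ge1/2$. For $\Re\zeta>-1/(2r)$, define
\[
h_\zeta=\frac{rh}{1-\zeta rh}.
\]
Where $h=0$ we have $h_\zeta=0$. Elsewhere $-1/h_\zeta=-1/(rh)+\zeta$, so that
\[
\Re(-1/h_\zeta)\ge\frac1{2r}+\Re\zeta>0.
\]
Thus $h_\zeta$ is holomorphic in $\zeta$, its modulus is at most $(1/(2r)+\Re\zeta)^{-1}$, and $\Re h_\zeta\le0$. On the line $\Re\zeta=1/2$, we also have $|1+h_\zeta|\le1$.

Let $\omega$ be the harmonic measure at $0$ of the strip $S=\{-1/(4r)\le\Re\zeta\le1/2\}$. It is a probability measure on $\partial S$, and $H(0)=\int H\,d\omega$ for every bounded $H$ that is holomorphic near $S$. With $\lambda=\ell/r$, define
\begin{equation}\label{eq:T}
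T_h(x_1,\dots,x_b)=\int_{\Re\zeta=1/2}\delta^{-4r\zeta}\sum_{j=0}^b\frac{e^{-\lambda}\lambda^j}{j!}\prod_{i=1}^j\big(1+h_\zeta(x_i)\big)\,\omega(d\zeta).
\end{equation}
Each product has modulus at most one, so $|T_h|\le\delta^{-2r}$.

Fix $P$ and let $H(\zeta)=\delta^{-4r\zeta}\exp(\lambda Ph_\zeta)$. This function is holomorphic near $S$ and bounded on $S$, and $H(0)=\exp(\ell Ph)$. On the left boundary line, $|H|\le\delta$. Hence
\[
\Big|\exp(\ell Ph)-\int_{\Re\zeta=1/2}H\,d\omega\Big|\le\delta .
\]
On the right boundary line, expand
\[
\exp(\lambda Ph_\zeta)=\sum_{j\ge0}\frac{e^{-\lambda}\lambda^j}{j!}\big(P(1+h_\zeta)\big)^j .
\]
The terms with $j\le b$ give exactly $P^{\otimes b}T_h$. Since $\lambda\le\delta^3b/3$ and $r\le b$, the other terms contribute at most
\[
\delta^{-2r}\,\Prob(\mathrm{Poisson}(\lambda)>b)\le\delta^{-2b}\frac{\lambda^{b+1}}{(b+1)!}\le\delta^{-2b}\Big(\frac{e\lambda}{b+1}\Big)^{b+1}\le\delta^{b+3}\le\delta.\qquad\qed
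\]

\subsubsection{Proof of Lemma \ref{lem:panel}}

We use $V\le u\le CV$, $M\le3M'$ and $n_*\le Mm/V$.

If $B=1$, then $b=m$. The number $x=\delta^2N/(2u)$ satisfies $x\ge\delta^{-4}$ and $1+M/V\le Cx$. Hence $\log(1+M/V)\le C\log x$, and $rb\ge cn_*$.

If $B\ge2$, then $B\le4u/(\delta^6M')\le CV/M$. When $b\ge1$, this gives $rb\ge m/(2B)\ge cMm/V\ge cn_*$. When $b=0$, it gives $n_*<MB/V\le C$. The first two claims follow.

Now condition on $P_1,\dots,P_M$. The $N$ blocks of group $j$ are independent, and each block statistic lies in an interval of length $2\delta^{-2r}$. By Lemma~\ref{lem:extra} and \eqref{eq:G}, the conditional mean of $\widehat G^{\,j}_\ell(w)$ is within $2\delta$ of $\Pi_jG_\ell(\cdot,w)$. By Hoeffding's inequality and the choice of $r$, a deviation larger than $\delta$ from this mean has probability at most
\[
2\exp(-N\delta^{2+4r}/2)\le2e^{-u}=\delta e^{-V}.
\]
A union bound over $\W$ concludes the proof.\qed

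\subsubsection{A bound for a fixed score}

\begin{lemma}\label{lem:cheb}
Let $0<\ell\le\delta n$, and condition on some $P\notin\U_\ell(w)$. Under $H_0$, we have $\Prob(\overline w>2/\ell)\le\delta$. If $Qw^2\le Qw$ and $\theta Qw\ge6/\ell$, then $\Prob(\overline w\le2/\ell)\le\delta$.
\end{lemma}

\begin{proof}
Under $H_0$, the mean of $\overline w$ is at most $1/\ell$ and its variance is at most $1/(n\ell)$. Chebyshev's inequality gives the bound $\ell/n\le\delta$. Under the alternative, put $x=\theta Qw$. The mean is at least $x-1/\ell\ge2/\ell+x/2$, and the variance is at most $(1/\ell+x)/n\le7x/(6n)$. The probability is therefore at most $14/(3nx)\le\ell/n\le\delta$.
\end{proof}

\subsubsection{Type I error}

We may assume that $b\ge1$. For $C_1$ large enough, Hoeffding's inequality over the donors shows that, for each fixed $w$, $\ell$ and $j$, we have $|(\Pi_j-\Pi)G_\ell(\cdot,w)|\le\delta$ with probability at least $1-\delta$. Together with Lemma~\ref{lem:panel}, this gives, for each fixed $w\in\W$ and $\ell\le\ell_0$,
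\begin{equation}\label{eq:single}
\Prob\big(|\widehat G^{\,j}_\ell(w)-\Pi G_\ell(\cdot,w)|>4\delta\big)\le2\delta .
\end{equation}

Condition on the first group and on the labeled cells, which fixes $\widehat w$. If $\Pi(\U_{\delta^3\ell_0}(\widehat w))>\alpha/2+22\delta$, then \eqref{eq:sandwich} gives $\Pi G_{\delta^2\ell_0}(\cdot,\widehat w)>\alpha/2+21\delta$. By \eqref{eq:single}, condition \eqref{eq:check} then holds with probability at most $2\delta$. Otherwise, Lemma~\ref{lem:cheb} at depth $\delta^3\ell_0$ bounds the probability of rejection by $\alpha/2+23\delta$. Both bounds are at most $\alpha$.

\subsubsection{Type II error}

If $b=0$, then $\bar n\le C$, so for large $C_1$ no $\theta\le1$ satisfies the assumption. Let $b\ge1$, and let $w^*$ be the score in (ii).

\paragraph{The score $w^*$ passes the screening} Since $\ell_0/\delta\le\bar n$, admissibility and \eqref{eq:sandwich} give $\Pi G_{\ell_0}(\cdot,w^*)\le\alpha/2+2\delta$. By \eqref{eq:single}, $w^*$ passes with probability at least $1-2\delta$.

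\paragraph{All scores that pass are stable} Outside an event of probability $\delta$, Lemma~\ref{lem:panel} and \eqref{eq:sandwich} show that every score that passes satisfies $\Pi_1(\U_{\delta\ell_0}(w))\le\alpha/2+10\delta$.

On a linear space of measures of dimension at most $k$, each set $\U_{\delta\ell_0}(w)$ is a union of three half-spaces. Such unions form a class of VC dimension at most $Ck$. There are also at most $e^V$ of our sets, so their VC dimension is at most $C\min(k,V)$. For a class of VC dimension $\nu$, the expected uniform deviation of an empirical measure on $M'$ points is at most an absolute constant times $\sqrt{\nu/M'}$ \cite[Chapters 3 and 4]{DL}. For large $C_1$, Markov's inequality shows that this deviation is at most $\delta$ with probability at least $1-\delta$. On these events,
\begin{equation}\label{eq:stable}
\Pi(\U_{\delta\ell_0}(\widehat w))\le\alpha/2+11\delta .
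\end{equation}

\paragraph{The selected score has a large signal} We use the empirical Bernstein inequality \cite[Theorem 4]{MP}. For $s\ge2$ i.i.d.\ variables in an interval of length $R$, with probability at least $1-2e^{-u}$, the expectation differs from the sample mean in a given direction by at most $\sqrt{2u\widehat s^2/s}+7Ru/(3(s-1))$. The function $w-w^2$ takes values in an interval of length $4\|w\|_\infty$. Hence, with probability at least $1-\delta$, we have $\underline q(w)\le Q(w-w^2)$ for all $w\in\W$.

Next, $(w^*-w^{*2})^2\le4w^{*2}$, so by \eqref{eq:labels} with $C_1$ large,
\[
\E\big|\underline q(w^*)-Q(w^*-w^{*2})\big|\le(1+\sqrt{2u})\sqrt{\frac{4Qw^{*2}}{n^1}}+\frac{10u\|w^*\|_\infty}{n^1-1}\le\frac{\delta\,Qw^*}4 .
\]
Admissibility gives $Q(w^*-w^{*2})\ge Qw^*/2$. Thus $\underline q(w^*)\ge Qw^*/4$ with probability at least $1-\delta$. On all the events above, $Q(\widehat w-\widehat w^2)\ge Qw^*/4$, and so
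\begin{equation}\label{eq:signal}
Q\widehat w\ge Qw^*/4,\qquad Q\widehat w^2\le Q\widehat w .
\end{equation}

\paragraph{Conclusion} Equations \eqref{eq:stable} and \eqref{eq:signal} hold with probability at least $1-6\delta$. Condition on the first group and the labeled cells, on this event. By \eqref{eq:sandwich} and \eqref{eq:stable}, $\Pi G_{\delta^2\ell_0}(\cdot,\widehat w)\le\alpha/2+13\delta$. By \eqref{eq:single}, condition \eqref{eq:check} fails with probability at most $2\delta$.

The patient lies outside $\U_{\delta^3\ell_0}(\widehat w)\subset\U_{\delta\ell_0}(\widehat w)$ with probability at least $1-\alpha/2-11\delta$. Since $\ell_0\ge c\bar n$, the assumption on $\theta$ and \eqref{eq:signal} give $\theta Q\widehat w\ge6/(\delta^3\ell_0)$ for large $C_1$. Lemma~\ref{lem:cheb} then bounds the total type II error by $\alpha/2+20\delta\le\alpha$.\qed

\subsection{Proof of Theorem \ref{thm:lower}}

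In each construction, the index $a$ is drawn uniformly. We show that the laws of the data under $H_0$ and under $\theta$, averaged over $a$, are at total variation distance at most $3/10$. This implies that $\theta$ is undetectable. Since $Q$ does not depend on $a$, the labeled cells can be ignored.

\subsubsection{A common construction for (a) and (c)}

Let $\X=\{0,1,\dots,J\}$ and $Q=\delta_0$, where $\delta_x$ denotes the point mass at $x$. Put $y_i=1-(1-\theta)^i$ for $0\le i\le10$. We will choose distributions $\pi_0,\dots,\pi_9$ on $[0,1]$ with $\pi_i(\{y_i\})\ge1-\beta$, where $\beta\le\alpha/2$.

For $a\in\{0,\dots,9\}^J$, an individual from $\Pi_a$ has a uniform group $j\in\{1,\dots,J\}$, a rate $y\sim\pi_{a_j}$, and background
\[
P=y\,\delta_0+(1-y)\,\delta_j .
\]
Call the individual typical if $y=y_{a_j}$. Contamination turns the rate $y_i$ into $y_{i+1}$.

\paragraph{Oracle rate} Assume that $y_9\le1/2$. For $0<t\le1/2$, define
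\[
w_{a,t}(0)=t,\qquad w_{a,t}(j)=-\frac{t\,y_{a_j}}{1-y_{a_j}} .
\]
Then $Qw_{a,t}=t$ and $Qw_{a,t}^2\le t/2$. For a typical individual, $Pw_{a,t}=0$ and $Pw_{a,t}^2\le2y_9t^2$. So $w_{a,t}$ is admissible at depth $\ell$ whenever $2y_9\ell t^2\le1$, and it gives the rate $1/(\ell t)$.

\paragraph{Total variation} Let $\Delta$ be the largest total variation distance between two of the mixtures $\int\mathrm{Bin}(m,y)\,\pi_i(dy)$. Reveal the groups of all individuals, and condition on the group $j$ of the patient and on the coordinates of $a$ other than $a_j$.

Generating the panel with $0$ in place of $a_j$ changes the joint law by at most $M\Delta/J$. Making the patient typical changes it by at most $\beta$. After these changes, the panel is independent of the patient. The rate of the test sample is uniform on $\{y_0,\dots,y_9\}$ under $H_0$ and on $\{y_1,\dots,y_{10}\}$ under $\theta$. The original laws are therefore at distance at most
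\begin{equation}\label{eq:tv}
2M\Delta/J+2\beta+1/10 .
\end{equation}

\subsubsection{Proof of (c)}

Take $J=10M$, $\theta=1/20$ and $\pi_i=\delta_{y_i}$. Then $\beta=0$, $y_9<1/2$, and $\Pi_a$ has rank at most $J\le k$. The bound \eqref{eq:tv} is at most $3/10$. The class of scores $w_{a,t}$ with $t=1/(2\sqrt n)$ has $10^J\le e^V$ elements, and it gives $\theta_\W(n)\le2/\sqrt n$.\qed

\subsubsection{Proof of (a)}

Take
\[
J=\lfloor V/4\rfloor,\qquad D=\min\{m,\lceil\log(10M/J)\rceil\},\qquad p=\frac D{2e^2m},\qquad\theta=\frac{\alpha}{7200\,e^2\,n_*}.
\]
Since $M\ge V$ and $J\ge V/8$, we have $Dm\le9n_*$. Hence $\theta\le\alpha p/(400D^2)$, and $y_i\le10\theta\le p\le1/2$.

\paragraph{Matching moments} By the Markov brothers' inequality, a polynomial $q$ of degree at most $D$ satisfies $\sup_{[0,p]}|q'|\le(2D^2/p)\sup_{[0,p]}|q|$. The functional $q\mapsto q(y_i)-q(0)$ thus has norm at most $20D^2\theta/p\le\alpha/20$. By the Hahn--Banach and Riesz theorems, it is represented on these polynomials by a signed measure $\sigma_i$ on $[0,p]$ with $\|\sigma_i\|\le\alpha/20$. Taking $q=1$ shows that $\sigma_i$ has total mass zero. Set
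\[
\tau=\sum_{i=0}^9|\sigma_i|,\qquad\pi_i=\frac{\delta_{y_i}+\tau-\sigma_i}{1+\|\tau\|}.
\]
Each $\pi_i$ is a probability measure with $\pi_i(\{y_i\})\ge1-\alpha/2$. Its first $D$ moments are those of $(\delta_0+\tau)/(1+\|\tau\|)$, which do not depend on $i$.

\paragraph{Bound on $\Delta$} We have
\[
\Prob(\mathrm{Bin}(m,y)=j)=\sum_{s=j}^m(-1)^{s-j}\binom sj\binom ms y^s .
\]
The moments of order $s\le D$ cancel, and those of order $s>D$ differ by at most $p^s$. So $\Delta=0$ if $D=m$. Otherwise,
\[
2\Delta\le\sum_{s=D+1}^m\binom ms(2p)^s\le\sum_{s>D}\Big(\frac{2emp}s\Big)^s\le\sum_{s>D}e^{-s}\le e^{-D}\le\frac J{10M}.
\]
The bound \eqref{eq:tv} is at most $1/10+\alpha+1/10\le3/10$.

Finally, let $\W$ consist of the scores $w_{a,t}$ with $t=\frac12\sqrt{n_*/\ell}$ and $\ell\in\{n_*,n\}$. It has at most $2\cdot10^J\le e^V$ elements. Since $2y_9\ell t^2\le5n_*\theta\le1$, we obtain $\theta_\W(\ell)\le2/\sqrt{\ell n_*}$.\qed

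\subsubsection{Proof of (b)}

As $M<C_1V$, there is a constant $c_1\in(0,1]$ with $n_*\ge c_1Mm/V$. Let $\X=\{0\}\cup\mathcal Y$, let $Q$ be uniform on the finite set $\mathcal Y$, and call a cell rare if it lies in $\mathcal Y$. Let $(\xi_a)$ be functions from $\mathcal Y$ to $\{-1,1\}$ with $Q\xi_a=0$, and let $\nu_a=(1-\xi_a)Q$. Under $\Pi_a$,
\[
P=(1-y)\,\delta_0+y\,\nu_a,\qquad y\text{ uniform on }[0,\epsilon],
\]
where $\epsilon\le1$ is chosen below. The rank is at most $2$. The score $w_a=\frac12\ind\{\xi_a=1\}$, extended by $w_a(0)=0$, has $Pw_a=Pw_a^2=0$, $Qw_a=1/4$ and $Qw_a^2=1/8$. Hence $\theta_\W(\ell)\le4/\ell$ for $\W=\{w_a\}$.

Take $\theta=\epsilon/10$. The probability $y'$ that a test cell is rare is uniform on $[0,\epsilon]$ under $H_0$, and on $[\theta,\theta+(1-\theta)\epsilon]$ under $\theta$. These two laws are at distance $1/10$. It therefore suffices to approximate each averaged law within $1/10$ by a reference law with two properties: the panel has the same distribution under both hypotheses, and the test sample is drawn independently of it from $(1-y')\delta_0+y'Q$.

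\paragraph{First claim} Let $A=\lfloor e^V\rfloor$, $\mathcal Y=\{-1,1\}^A$, $\xi_a(x)=x_a$ and $\epsilon=c_1/(4n_*)$. Then $\epsilon(Mm+n)\le V/2$. In the reference law, all rare cells are drawn from $Q$.

Condition on the rates of all individuals. For a cell that is rare with probability $z$, the likelihood ratio of $\Pi_a$ to the reference law is $1-(z_0/z)\xi_a$ on $\mathcal Y$ and $1$ at $0$. Here $z_0\le\min(z,\epsilon)$ is the probability of a draw from $\nu_a$. The $\xi_a$ are orthonormal under $Q$. So the product of the ratios for $a$ and $a'$ has mean $1$ if $a\ne a'$, and mean at most $1+\epsilon$ if $a=a'$. The $\chi^2$ divergence of the averaged law from the reference law is thus at most
\[
\frac{(1+\epsilon)^{Mm+n}-1}{A}\le2e^{-V/2}\le2e^{-4}.
\]
The total variation distance is at most $\frac12\sqrt{2e^{-4}}<1/10$.

\paragraph{Second claim} Let $K=\lfloor V\rfloor$ and $\mathcal Y=\{1,\dots,K\}\times\{-1,1\}$. For $a\in\{-1,1\}^K$, let $\xi_a(j,s)=a_js$. Take $\epsilon^2=c_1/(160\,nn_*)$. In the reference law, the panel keeps its averaged distribution.

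First draw, for each cell, whether it is rare, its index $j$, and whether it comes from $\nu_a$ or $Q$. These draws are independent of $a$. If no rare test cell shares its index with another rare cell, the signs of the rare test cells are uniform, mutually independent, and independent of the panel, as in the reference law. The complementary event has probability at most
\[
\frac{n(Mm+n)(2\epsilon)^2}K\le\frac{16\,n\epsilon^2Mm}V\le\frac{16\,nn_*\epsilon^2}{c_1}=\frac1{10}.\qquad\qed
\]

\subsection{Proof of the remaining lemma and corollary}

\subsubsection{Proof of Lemma \ref{lem:oracle}}

The first claim is Lemma~\ref{lem:cheb} at depth $\delta n$. For the converse, write $\theta=\theta_0$. We will find a score $w_0$ such that, for all $P$ in a set of $\Pi$-measure at least $1-\alpha/2$,
\begin{equation}\label{eq:w0}
n|Pw_0|\le\tfrac12,\qquad nPw_0^2\le1,\qquad4Qw_0^2\le Qw_0,\qquad n\theta\,Qw_0\ge10^{-4}.
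\end{equation}
Given $w_0$, round it toward zero to a multiple of $\eta=10^{-4}/n$, and call the result $w$. Since $Qw_0\ge2\eta$, we have $Qw\ge Qw_0/2\ge2Qw^2$. On the same set, $n|Pw|\le1$ and $nPw^2\le1$. This proves the lemma.

\paragraph{Under (O1)} Let $\beta=10^{-6}$, and let $\mathcal G$ be the set of $P$ for which both conditional errors are at most $\beta$. By Markov's inequality, $\Pi(\mathcal G)\ge1-\alpha/2$. For $a>0$, let $v_a$ be $\phi/a$ clipped to $[-1,1]$, and for a distribution $R$ put $N_a(R)=n|Rv_a|+nRv_a^2$. The function
\[
a\mapsto\sup_{P\in\mathcal G}\max\{N_a(P),N_a(P_\theta)\}
\]
is continuous and tends to $0$ as $a\to\infty$. As $a\to0$, its lower limit is at least $nP_\theta(\phi\ne0)\ge1-\beta$, for any $P\in\mathcal G$. Fix $a$ at which it equals $1/4$, and write $v=v_a$.

We claim that if $N_a(R)\le1/4$ and $R^{\otimes n}(\sum_i\phi(X_i)>0)\le\beta$, then
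\begin{equation}\label{eq:drift}
nRv\le-N_a(R)/7+2\sqrt\beta .
\end{equation}
Let $S=\sum_iv(X_i)$, $\mu=nRv$ and $s=nRv^2$. The event $E=\{\min_i\phi(X_i)\ge-a\}$ has probability at least $1-s\ge3/4$. On $E$, we have $\sum_i\phi(X_i)\ge aS$. The events $E$ and $\{S>0\}$ are increasing in the independent variables $\phi(X_i)$, so they are positively correlated by Harris's inequality. Hence $\Prob(S>0)\le4\beta/3$. Expanding the moments gives
\[
s\le\E S^2\le\tfrac14,\qquad\E S^4\le s+4s|\mu|+3s^2+6s\mu^2+\mu^4\le4s+|\mu| .
\]
From $x^2\le4|x|+x^4/16$ and $|\mu|\le\E|S|$, we obtain $s\le6\E|S|$, and so $N_a(R)\le7\E|S|$. By the Cauchy--Schwarz inequality, $\mu+\E|S|=2\E S_+\le2\sqrt\beta$. This proves \eqref{eq:drift}.

Apply \eqref{eq:drift} to $(P,\phi)$ and to $(P_\theta,-\phi)$, for $P\in\mathcal G$. Since $\theta\le1/2$,
\[
n\theta Qv=nP_\theta v-(1-\theta)nPv\ge N_a(P_\theta)/7+N_a(P)/14-4\sqrt\beta .
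\]
Taking the supremum over $\mathcal G$ gives $n\theta Qv\ge1/56-4\sqrt\beta\ge1/100$. We also have $n\theta Qv^2\le nP_\theta v^2\le1/4$. So $w_0=v/100$ satisfies \eqref{eq:w0}.

\paragraph{Under (O2)} Identify distributions with their vectors of bin probabilities. For $P,P'\in\mathcal C$, the laws $P^{\otimes n}$ and $(P'_\theta)^{\otimes n}$ are at total variation distance at least $1/2$. Subadditivity of the squared Hellinger distance gives
\[
\frac1{4n}\le\sum_j\Big(\sqrt{P(j)}-\sqrt{P'_\theta(j)}\Big)^2\le\sum_j\frac{(P'_\theta(j)-P(j))^2}{P'_\theta(j)+P(j)}
=\max_{|v|\le1}\big\{2(P'_\theta-P)v-(P'_\theta+P)v^2\big\}.
\]
The last expression is concave in $v$, which ranges over a compact convex set, and affine in $(P,P')$. By Sion's minimax theorem, a single $v$ satisfies
\[
2(P'_\theta v-Pv)\ge\frac1{4n}+Pv^2+P'_\theta v^2\qquad\text{for all }P,P'\in\mathcal C .
\]
Let $a=\sup_{\mathcal C}Pv$, $a'=\inf_{\mathcal C}Pv$ and $\gamma=\theta(Qv-a)$. Letting $Pv\to a$ and $P'v\to a'$ gives $\gamma-(1-\theta)(a-a')\ge1/(8n)$. Hence $\gamma\ge1/(8n)$ and $a-a'\le2\gamma$. Taking $P'=P$ gives
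\[
Pv^2+\theta Qv^2\le2\theta(Qv-a')\le4\gamma ,
\]
and in particular $a^2\le4\gamma$. For all $P\in\mathcal C$, it follows that
\[
|P(v-a)|\le2\gamma,\qquad P(v-a)^2\le16\gamma,\qquad\theta Q(v-a)^2\le12\gamma,\qquad\theta Q(v-a)=\gamma .
\]
Since $400n\gamma\ge50$, the score $w_0=(v-a)/(400n\gamma)$ satisfies \eqref{eq:w0}.\qed

\subsubsection{Proof of Corollary \ref{cor:trees}}

There are at most $(4dL)^K$ trees with at most $K$ leaves, and at most $3\cdot10^4n$ values for each leaf. Hence $|\W_K|\le e^V$. By Lemma~\ref{lem:oracle}, some $w\in\W_K$ is admissible at depth $n$ and satisfies $1/Qw\le2\cdot10^4n\theta_0$. This score is also admissible at depth $\bar n$, and the assumption on $n^1$ implies \eqref{eq:labels}. Theorem~\ref{thm:upper} gives the result.\qed

\end{document}
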